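\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\sgn}{sgn}

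\begin{document}

\title{Recoverability of Geodesic Regression\\ with Gross Errors on Symmetric Spaces\\ under Gaussian Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
We study the regression model $y=\Exp_p(Vx)$ on a fixed Riemannian symmetric space, with standard Gaussian covariates $x\in\R^d$, when an adversary replaces a fixed fraction $\beta<1$ of the responses. For models with a positive curvature margin, we give an algorithm that returns at most $\lfloor 1/(1-\beta)\rfloor$ models, the optimal number. If the other responses are exact, one of these agrees with the true model to any prescribed precision. In particular, gross errors can be located and measured for every $\beta<1/2$. The sample size and the number of arithmetic operations are polynomial in $d$, the sizes of the parameters and the inverse margin, and the number of operations is polynomial in the number of bits requested. The exponents depend on the space and on $\beta$. The margin condition is automatic on positive definite matrices. On compact spaces it says that the regression surface has positive Ricci curvature at $p$, and the data may wrap around the manifold many times. Bounded noise is amplified by a polynomial factor, times a factor exponential in the noncompact part of $V$. Conversely, if continuous learning with errors is hard, every subspace of slopes with no positive margin is a limit of subspaces on which regression with inverse-polynomial noise is intractable, even without gross errors.
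\end{abstract}
\begin{IEEEkeywords}
Manifold-valued data, geodesic regression, gross error, exact recovery, symmetric space, list decoding.
\end{IEEEkeywords}}

\maketitle

\IEEEraisesectionheading{\section{Introduction}}
\IEEEPARstart{T}{his} paper concerns multivariate geodesic regression~\cite{Fletcher,Kim}, which explains a response $y$ on a Riemannian manifold $\M$ by a covariate $x\in\R^d$ through
\begin{equation}\label{eq:intro}
y=\Exp_p\Big(\sum_{j=1}^d x^jv_j\Big)=\Exp_p(Vx).
\end{equation}
Typical responses are diffusion tensors, rotations and shapes. Zhang, Shi, Sun and Cheng~\cite{ZSSC} introduced the version of this problem in which some responses carry gross errors of arbitrary size. They proposed an algorithm, PALMR, and gave conditions under which it converges to a critical point on a Hadamard manifold. They left open the question of \emph{recoverability}: when can the gross errors be located and their magnitudes found? They also proposed moving on to shapes, $SO(3)$ and $SE(3)$. We treat these questions together, on all Riemannian symmetric spaces.

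Each sign of curvature brings an obstacle. On a compact manifold the model wraps around, so $y$ does not determine $Vx$ even when $p$ is known. On a circle, Eq.~\eqref{eq:intro} is linear regression modulo one, which becomes cryptographically hard under slight noise~\cite{BRST}. In negative curvature, models with distant intercepts can agree to within $e^{-c\|V\|}$ on nearly half of the data, so a grid that separates them is exponentially fine.

Our main idea is that every clean response gives an exact \emph{linear} equation for $V$, however often its geodesic has wrapped. On $SO(3)$, for instance, wrapping destroys the angle of a rotation but keeps its axis. Curvature makes these equations vary from sample to sample, and together they determine the row space of $V$. We refine this row space one scale at a time. Inside the current subspace only a bounded number of parameters remain. We enumerate the patterns of residuals that they can produce, which are polynomially many even at exponentially small scales.

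The paper makes three contributions. All of them concern a fixed symmetric space and uncorrupted standard Gaussian covariates. First, for models with a positive curvature margin and any fixed fraction $\beta<1$ of adversarial responses, we recover the model within a list of optimal size $\lfloor1/(1-\beta)\rfloor$ (Theorem~\ref{thm:main}). The cost is polynomial in $d$, the parameter bound, the inverse margin and the number of bits of precision. Second, under a standard lattice assumption, the margin condition describes exactly the interior of the set of slope subspaces that are tractable at inverse-polynomial noise (Theorem~\ref{thm:hard} and Corollary~\ref{cor:dich}). Third, we show that the dependence on the noise cannot be made uniform in the size of the slopes (Proposition~\ref{prop:noise}).

Our estimator is not the minimizer of the PALMR objective, about which we make no claim. Its exponents depend on $\M$ and $\beta$ and are not explicit. The result concerns what can be recovered in polynomial time, and the algorithm is not intended for practical use.

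\subsection{Related work}
Geodesic regression is due to Fletcher~\cite{Fletcher}, and the form of Eq.~\eqref{eq:intro} to Kim et al.~\cite{Kim}. Cornea et al.~\cite{Cornea} develop asymptotic inference for regression on symmetric spaces. Robust versions include PALMR, the M-estimators of Shin and Oh~\cite{ShinOh}, and the Levenberg--Marquardt method of Baran and Bergmann~\cite{Baran}. These use local optimization. Hanik and von Tycowicz~\cite{Hanik} study existence, uniqueness and convergence for a scalar covariate and data in a convex neighborhood of a Lie group. Im and Kurisu~\cite{Im} give a minimax theory for robust local Fr\'echet regression, a nonparametric problem. We know of no published guarantee of global recovery from adversarial responses for Eq.~\eqref{eq:intro} on a curved space.

In Euclidean space, $\ell_1$ minimization corrects a constant fraction of adversarial errors~\cite{CandesTao}, with threshold about $0.239$ for Gaussian designs~\cite{DMT}. Karmalkar, Klivans and Kothari~\cite{KKK} and Raghavendra and Yau~\cite{RY} list-decode Gaussian linear regression for any fixed fraction of outliers, and they also allow corrupted covariates. Theirs are the closest Euclidean results.

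Eq.~\eqref{eq:intro} is also a multi-index model. We borrow from Diakonikolas et al.~\cite{DKKTZ} the extraction of a small subspace from gradients of low-degree Hermite projections. Iterative subspace approximation followed by exhaustive search appears in~\cite{DIKZ}. The general theorem there for adversarial labels concerns finite label sets, and its cost is exponential in the Gaussian surface area and the inverse accuracy. Our hardness proofs follow the use of continuous learning with errors for periodic neurons by Song, Zadik and Bruna~\cite{SZB}. Using rotation axes to linearize an equation is familiar from sensor calibration~\cite{ParkMartin}.

\section{Background}
We recall the geometry in subsection~\ref{ss:sym}, two tools in subsection~\ref{ss:tools}, and the hardness assumption in subsection~\ref{ss:clwe}.

We write $\|\cdot\|$ for Euclidean and Frobenius norms and $\dist$ for Riemannian distance. The orthogonal projection on a subspace $E$ is $P_E$, and $P_E^\perp=I-P_E$. Positive constants $c,C$ may change from line to line and depend only on $\M$, $\beta$ and other quantities declared fixed. Time means the number of operations on real numbers. Exponentials, logarithms, symmetric eigendecompositions and roots of univariate polynomials are available, and we do not track round-off.

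\subsection{Symmetric spaces}\label{ss:sym}
A connected Riemannian symmetric space is a product $\M=\M_+\times\M_-$ of a compact symmetric space and a Hadamard symmetric space, either of which may be a point \cite[Sec.~8.3]{Wolf}. Subscripts $\pm$ denote components.

\emph{The compact factor.} Let $G$ be the identity component of the isometry group of $\M_+$, with Lie algebra $\fg$. By equivariant embedding~\cite{Mostow}, we regard $G$ as a subgroup of some $SO(s)$ and $\M_+$ as an orbit in $\R^s$. Chordal and Riemannian distances are comparable. We use the following standard facts~\cite{Helgason}. For a suitable $\Ad$-invariant inner product, each $y\in\M_+$ gives an orthogonal splitting $\fg=\fk_y\oplus\fp_y$, where $\fk_y=\{X:Xy=0\}$ and $[\fp_y,\fp_y]\subset\fk_y$. The map $X\mapsto Xy$ identifies $\fp_y$ isometrically with $T_y\M_+$, and $\Exp_y(Xy)=e^Xy$ for $X\in\fp_y$. An orthonormal pair $X,Y\in\fp_y$ has sectional curvature $\|[X,Y]\|^2$.

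Let $\Pi_y$ be the orthogonal projection of $\fg$ on $\fk_y$. It is Lipschitz in $y$, and
\begin{equation}\label{eq:equiv}
\Pi_{gy}=\Ad_g\Pi_y\Ad_g^{-1}\qquad(g\in G).
\end{equation}

\emph{The Hadamard factor.} After rescaling its factors, $\M_-$ is a totally geodesic submanifold $\exp(\fs)$ of a space $\mathcal S_{++}(q)$ of positive definite matrices with the affine-invariant metric~\cite{Eberlein}. Here $\fs$ is a linear space of symmetric matrices. Rescaling preserves geodesics and changes distances by bounded factors. At $e^a\in\M_-$, the exponential map and its inverse are
\[
X\mapsto e^{a/2}e^Xe^{a/2},\qquad \Log_a y=\log(e^{-a/2}ye^{-a/2}),
\]
with $X\in\fs$. The map $\Log_a$ is $1$-Lipschitz from the affine-invariant distance to the Frobenius norm \cite[Ch.~6]{Bhatia}.

\subsection{Exponential sums and sign conditions}\label{ss:tools}
\begin{fact}[Tur\'an--Nazarov~\cite{Nazarov}]\label{f:TN}
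Let $g(t)=\sum_{j=1}^r z_je^{\lambda_jt}$ with $z_j,\lambda_j\in\mathbb C$. If $J$ is an interval and $J'\subset J$ has positive measure, then, with $C$ absolute,
\[
\sup_J|g|\le e^{|J|\max_j|\mathrm{Re}\,\lambda_j|}\Big(\frac{C|J|}{|J'|}\Big)^{r-1}\sup_{J'}|g|.
\]
\end{fact}

\begin{fact}[{\cite[Ch.~13]{BPR}}]\label{f:BPR}
Given $Q$ real polynomials of degree at most $D$ in a fixed number of variables, one can compute, in time polynomial in $Q$ and $D$, a set containing a point for each realizable vector of their signs.
\end{fact}

\subsection{Linear regression modulo one}\label{ss:clwe}
In continuous learning with errors (CLWE), a hidden unit vector $u\in\R^m$ is chosen uniformly. Samples $(x,b)$ have $x\sim\mathcal N(0,I_m)$ and
\begin{equation}\label{eq:clwe}
b=\sqrt m\,\langle u,x\rangle+\xi \bmod 1,\qquad \xi\sim\mathcal N(0,m^{-2B}).
\end{equation}
In the null case, $b$ is uniform and independent of $x$.

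\begin{assumption}\label{as:clwe}
For every fixed $B\ge1$, no polynomial-time algorithm distinguishes the two cases with constant advantage.
\end{assumption}
Bruna, Regev, Song and Tang~\cite{BRST} show that an efficient distinguisher in the usual bit model gives efficient quantum algorithms for worst-case GapSVP and SIVP within polynomial factors. We use the assumption only in Section~\ref{sec:limits}, and in the same model of computation as the regression algorithm under discussion.

\section{Our Approach}

\subsection{From manifolds to linear equations}
A \emph{model} is a triple $\theta=(p_+,a,V)$ with $p_+\in\M_+$, $a\in\fs$, and a linear map $V=(V_+,V_-):\R^d\to\fp_{p_+}\oplus\fs$ with columns $v_j$. Eq.~\eqref{eq:intro} becomes
\begin{equation}\label{eq:model}
f_\theta(x)=\big(e^{V_+x}p_+,\ e^{a/2}e^{V_-x}e^{a/2}\big).
\end{equation}
We identify $\fg\oplus\fs$ with $\R^n$. Then $V$ is an $n\times d$ matrix and $\theta$ is a vector in a Euclidean space.

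For $L\ge2$ and $0\le\mu\le L$, let $\Theta$ be the set of models with
\[
\|V\|\le L,\qquad \|V_-\|\le\mu,\qquad \|a\|\le\log L.
\]
The last condition bounds the matrix intercept $e^a$ and its inverse by $L$. If $\M$ is compact we take $\mu=0$.

\begin{definition}
A model has \emph{curvature margin} $\gamma\in(0,1]$ if, for every $w\in\ran V$,
\begin{equation}\label{eq:margin}
\|w_-\|^2+\sum_{j=1}^d\big\|[v_{j,+},w_+]\big\|^2\ge\gamma\|w\|^2.
\end{equation}
\end{definition}

If $X\in\fp_{p_+}$ and $y_+=e^Xp_+$, then $\Ad_{e^X}$ fixes $X$, so Eq.~\eqref{eq:equiv} gives $\Pi_{y_+}X=0$. Let $A(y)=\Pi_{y_+}\oplus I$, an orthogonal projection of $\R^n$. We obtain
\begin{equation}\label{eq:linear}
y=f_\theta(x)\quad\Longrightarrow\quad A(y)Vx=(0,\Log_ay_-).
\end{equation}
The coefficient $A(y)$ is observed, and no branch of a logarithm has been chosen.

For data $\{(x_i,y_i)\}_{i=1}^N$, define residuals and inlier sets by
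\begin{align*}
\bar r_i(\theta)&=A(y_i)Vx_i-(0,\Log_ay_{i,-}),\\
r_i(\theta)&=\big(e^{V_+x_i}p_+-y_{i,+},\ \bar r_i(\theta)\big),\\
I(\theta,t)&=\{i:\|r_i(\theta)\|\le t\}.
\end{align*}

\subsection{Connections to existing settings}
\begin{example}
If $\M=\mathcal S_{++}(q)$, every model has margin $1$. This covers the diffusion tensors of~\cite{ZSSC,Kim}. The same holds in hyperbolic and Euclidean spaces.
\end{example}

\begin{example}\label{ex:compact}
Let $\M$ be compact and $S=\ran V$. The surface $\Exp_p(S)$ has zero second fundamental form at $p$. Its Ricci curvature there is therefore $\sum_e\|[e,w]\|^2$, summed over an orthonormal basis of $S$. A positive margin exists exactly when this form is positive definite.

On spheres of dimension at least two, on $SO(3)$, and on Kendall's planar shape spaces, sectional curvature is at least some $\kappa_0>0$. Eq.~\eqref{eq:margin} then holds with $\gamma=\min\{1,\kappa_0s_2^2\}$, where $s_2$ is the second singular value of $V$. Two independent slopes suffice.
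\end{example}

\begin{example}
On $SE(3)=SO(3)\times\R^3$ with the product metric, a positive margin fails to exist only if all slopes rotate about one common axis and some nonzero combination of them is a pure rotation.
\end{example}

\subsection{Decoding corrupted linear equations}
In Eq.~\eqref{eq:linear} the coefficients depend on the covariates, and the adversary can alter them. We therefore need a decoder that makes no distributional assumption about them. Write $\E_N$ for the sample average. A design is \emph{$k$-regular} if
\begin{equation}\label{eq:regular}
|\E_N[PQ]-\E[PQ]|\le k^{-1}\|P\|_{L^2}\|Q\|_{L^2}
\end{equation}
for all polynomials $P,Q$ of degree at most $k$. Here $\E$ and $L^2$ refer to $\mathcal N(0,I_d)$. Eq.~\eqref{eq:regular} gives $\E_N\|Wx\|^2\le2\|W\|^2$ for every matrix $W$. Hence, for any $\alpha>0$,
\begin{equation}\label{eq:markov}
\#\{i:\|Wx_i\|>4\alpha^{-1/2}\|W\|\}\le\alpha N/8.
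\end{equation}

\begin{proposition}[\textsc{Decode}]\label{prop:decode}
Fix $n$ and $\alpha\in(0,1)$. There are $k$ and $C$ for which the following holds on every $k$-regular design. Given $A_i\in\R^{n\times n}$ with $\|A_i\|_\op\le1$, $b_i\in\R^n$, and $R\ge\tau>0$, one can compute a list of $n\times d$ matrices in time $(2NdR/\tau)^C$. For every $W$ with $\|W\|\le R$, the list contains a $U$ such that at most $\alpha N$ indices satisfy both
\[
\|A_iWx_i-b_i\|\le\tau\quad\text{and}\quad\|A_i(W-U)\|>C\tau.
\]
\end{proposition}

The next routine handles the nonlinear parameters. It approximates residuals, and need not approximate the parameters that produce them.

\begin{proposition}[\textsc{Search}]\label{prop:search}
Suppose that the design is $k$-regular and $\|\log y_{i,-}\|\le CL(1+\|x_i\|)$ for all $i$. Let $E\subset\R^d$ have dimension at most a fixed constant, and let $0<\tau\le1\le J$. In time $(NdLJ\log(2/\tau))^C$ one can compute a finite subset of $\Theta$ with the following property. For every $\theta\in\Theta$ with $\row V\subset E$, it contains a $\theta'$ such that
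\[
\|r_i(\theta')-r_i(\theta)\|\le\tau\quad\text{for all }i\in I(\theta,J\tau).
\]
\end{proposition}

Finally we need properties of a Gaussian design that hold for all models at once.

\begin{proposition}\label{prop:design}
Fix $\alpha\in(0,1)$ and $k$. Let $K=(L/\gamma)^{C_0}$, where $C_0$ is any sufficiently large constant. With probability at least $1-(dL/\gamma)^C/N$, a standard Gaussian design is $k$-regular and has the following properties.
\begin{itemize}
\item[(i)] If $\theta\in\Theta$ has margin $\gamma$ and $w\in\ran V$, then $\|A(f_\theta(x_i))w\|\ge2\|w\|/K$ for all but $\alpha N$ indices.
\item[(ii)] For any responses, $\theta,\theta'\in\Theta$ and $t\ge0$, if $|I(\theta,t)\cap I(\theta',t)|>\alpha N$, then $\|\theta-\theta'\|\le Ke^{C\mu}t$.
\item[(iii)] If, in the situation of (ii), $\theta$ has margin $\gamma$, then $\|VP^\perp_{\row V'}\|\le Kt$.
\end{itemize}
\end{proposition}

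Part (iii) has no exponential factor. For this reason the algorithm carries a subspace from round to round, and compares parameters only at the end. The three propositions are proved in the appendices.

\subsection{Applying the decoder to regression with gross errors}
Put $\zeta=1-\beta$ and $\ell=\lfloor1/\zeta\rfloor$. Since $(\ell+1)\zeta>1$, we can fix $\alpha>0$ with
\begin{equation}\label{eq:alpha}
\alpha<\zeta^2/8,\qquad(\ell+1)(\zeta-2\alpha)-\tbinom{\ell+1}{2}\alpha>1.
\end{equation}
Take $k$ from Proposition~\ref{prop:decode} and $K$ from Proposition~\ref{prop:design}. Algorithm~\ref{alg} gives the procedure, and we analyze it under the following assumption.

\begin{algorithm}[t]
\caption{Recovery from gross errors}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\{(x_i,y_i)\}$, $L$, $\mu$, $\gamma$, and $\sigma\le K^{-7}$.
\STATE Replace $y_{i,-}$ by the identity matrix wherever $\|\log y_{i,-}\|>CL(1+\|x_i\|)$.
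\STATE $E\leftarrow\{0\}$, $\rho\leftarrow L$.
\WHILE{$\rho\ge K^7\sigma$}
\STATE $\tau\leftarrow\rho/K^6$, $t\leftarrow K^4\tau$, $\mathcal C\leftarrow\emptyset$.
\FOR{$\theta'$ in $\textsc{Search}(E,\tau,K^8)$}
\STATE Run \textsc{Decode} with $A_i=A(y_i)$, $b_i=-\bar r_i(\theta')$, radius $\rho$ and tolerance $2\tau$.
\STATE For each output $U$, add the models of $\textsc{Search}(E+\row U,\tau,K^8)$ to $\mathcal C$.
\ENDFOR
\STATE Select models of $\mathcal C$ one at a time, as long as some set $I(\cdot,t)$ has at least $\zeta N/4$ indices not covered by the sets already selected.
\STATE $E\leftarrow$ the sum of the row spaces of the selected models; $\rho\leftarrow\rho/2$.
\ENDWHILE
\STATE Among models in the last $\mathcal C$ with $|I(\cdot,t)|\ge(\zeta-2\alpha)N$, greedily choose and \textbf{return} a maximal family whose inlier sets pairwise share at most $\alpha N$ indices.
\end{algorithmic}
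\end{algorithm}

\begin{assumption}\label{as:data}
The data satisfy the following conditions.
\begin{itemize}
\item[(i)] The true model $\theta\in\Theta$ has curvature margin $\gamma$.
\item[(ii)] At least $(1-\beta)N$ indices, called \emph{clean}, satisfy $\dist(y_i,f_\theta(x_i))\le\sigma$, where $0<\sigma\le1$.
\item[(iii)] The bounds $L,\mu,\gamma,\sigma$ are known.
\end{itemize}
\end{assumption}
The clean set, the noise and the gross errors may all depend on the model and on the whole design.

\begin{theorem}\label{thm:main}
Fix a Riemannian symmetric space $\M$ and $\beta\in[0,1)$. Let $x_1,\dots,x_N$ be independent $\mathcal N(0,I_d)$ vectors. With probability at least $1-(dL/\gamma)^C/N$, the following holds simultaneously for all models, noise levels and responses satisfying Assumption~\ref{as:data}. In time $(NdL\gamma^{-1}\log(2/\sigma))^C$ one computes at most $\lfloor1/(1-\beta)\rfloor$ models, one of which satisfies
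\begin{equation}\label{eq:error}
\|\hat\theta-\theta\|\le(L/\gamma)^Ce^{C\mu}\sigma.
\end{equation}
In particular, the output is a single model if $\beta<1/2$.
\end{theorem}

If the clean responses are exact, $\sigma$ is a free precision parameter. For $\beta<1/2$ and any integer $b\ge1$, we may take $\log(1/\sigma)$ polynomial in $N,d,L,1/\gamma,b$ and obtain $\theta$ and every $f_\theta(x_i)$ to within $2^{-b}$. This measures every gross error to within $2^{-b}$ and locates all those larger than $2^{1-b}$. The time is polynomial even when $\mu=L$, and the sample size does not depend on $b$.

The list size is optimal. Indeed, split the sample into $\ell$ equal parts that follow $\ell$ well-separated models. Each model is then a possible truth.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Proposition~\ref{prop:design}, with $C_0$ large enough that $K$ dominates the constants and factors $CL$ below. If $\sigma>K^{-7}$, any element of $\Theta$ satisfies Eq.~\eqref{eq:error}. Otherwise run Algorithm~\ref{alg}. Its first line changes no clean response.

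By Eq.~\eqref{eq:linear}, a clean index has $\|r_i(\theta)\|\le C\sigma(1+\|Vx_i\|)$. By Eq.~\eqref{eq:markov}, there is thus a set $I^*\subset I(\theta,K\sigma)$ of at least $(\zeta-\alpha)N$ clean indices. For a subspace $E$ put $\theta_E=(p_+,a,VP_E)\in\Theta$. The exponential is Lipschitz on skew-symmetric matrices, so Eq.~\eqref{eq:markov} also gives
\begin{equation}\label{eq:proj}
\|r_i(\theta_E)\|\le K\sigma+K\|VP_E^\perp\|
\end{equation}
on at least $(\zeta-2\alpha)N$ indices of $I^*$.

We show that at the start of each round
\begin{equation}\label{eq:inv}
\dim E\le4n/\zeta,\qquad\|VP_E^\perp\|\le\rho.
\end{equation}
This is true initially. Suppose it holds for a round, and note that $\tau\ge K\sigma$.

\emph{Step 1: a linear system.} The right side of Eq.~\eqref{eq:proj} is at most $K^8\tau$. So the first search returns a $\theta'$ with $\|r_i(\theta')-r_i(\theta_E)\|\le\tau$ on at least $(\zeta-2\alpha)N$ indices of $I^*$. Put $W=VP_E^\perp$. Since $\bar r_i(\theta)=\bar r_i(\theta_E)+A(y_i)Wx_i$, these indices satisfy
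\[
\|A(y_i)Wx_i+\bar r_i(\theta')\|\le2\tau.
\]
The decoder returns a $U$ with $\|A(y_i)(W-U)\|\le C\tau$ on at least $(\zeta-3\alpha)N>\alpha N$ clean indices.

\emph{Step 2: a better subspace.} Let $E'=E+\row U$, so that $VP_{E'}^\perp=(W-U)P_{E'}^\perp$. Let $w$ be the image under this matrix of a top right singular unit vector. Then $w\in\ran V$ and $\|w\|\ge\|VP_{E'}^\perp\|/\sqrt n$. Also $\|A(y_i)w\|\le C\tau$ on more than $\alpha N$ clean indices.

On a clean index, $\|A(y_i)-A(f_\theta(x_i))\|_\op\le C\sigma\le1/K$. Proposition~\ref{prop:design}(i) therefore gives $\|w\|\le CK\tau$, and so $\|VP_{E'}^\perp\|\le K^2\tau$. Apply Eq.~\eqref{eq:proj} to $E'$. The second search puts into $\mathcal C$ a model $\theta''$ with
\begin{equation}\label{eq:good}
|I(\theta'',t)\cap I^*|\ge(\zeta-2\alpha)N.
\end{equation}

\emph{Step 3: pruning.} At most $4/\zeta$ models are selected, which gives the dimension bound. Their inlier sets cover all but $\zeta N/4$ indices of $I(\theta'',t)$, and hence at least $\zeta N/2$ indices of $I^*$. One selected model therefore has at least $\zeta^2N/8>\alpha N$ inliers in $I^*\subset I(\theta,t)$. By Proposition~\ref{prop:design}(iii), the new subspace satisfies $\|VP_E^\perp\|\le Kt=\rho/K\le\rho/2$. This proves Eq.~\eqref{eq:inv}.

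\emph{The output.} If $\ell+1$ models were returned, inclusion--exclusion and Eq.~\eqref{eq:alpha} would make the union of their inlier sets larger than $N$. In the last round $t<2K^5\sigma$. The model $\theta''$ of Eq.~\eqref{eq:good} shares more than $\alpha N$ inliers with $\theta$. By maximality it also shares more than $\alpha N$ inliers with a returned model $\hat\theta$, possibly itself. Two applications of Proposition~\ref{prop:design}(ii) give Eq.~\eqref{eq:error}.

There are at most $1+\log_2(L/\sigma)$ rounds. In each, $\rho/\tau=K^6$ and all searched subspaces have bounded dimension. Propositions~\ref{prop:decode} and~\ref{prop:search} give the time bound.
\end{proof}

\section{Limits of Recovery}\label{sec:limits}
An algorithm \emph{learns to accuracy $\delta$} if it uses polynomial time and polynomially many samples and, with probability at least $0.9$, returns an efficiently computable $\hat f$ with
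\[
\Pr\nolimits_x\{\dist(\hat f(x),f_\theta(x))\le\delta\}\ge0.9.
\]
Covariates are standard Gaussian, and errors are as in Assumption~\ref{as:data}(ii).

\subsection{Models without a margin}
Fix $o=(o_+,I)\in\M$. Call a subspace $S\subset\fp_{o_+}\oplus\fs$ \emph{degenerate} if it contains $v\ne0$ with $v_-=0$ and $[v_+,w_+]=0$ for all $w\in S$. These are exactly the ranges of models at $o$ with no positive margin. Call $S$ \emph{periodic} if $v$ can also be chosen with $e^{v_+}o_+=o_+$.

\begin{theorem}\label{thm:hard}
Suppose Assumption~\ref{as:clwe} holds, and fix a periodic subspace $S$. Consider the models with intercept $o$, range $S$, nonzero singular values in $[1,C\sqrt d]$, and $\|V_-\|\le C$, for a suitable constant $C$. There is $\delta>0$ such that, for every fixed $B\ge1$, these models cannot be learned to accuracy $\delta$ with $\sigma=d^{-B}$ and $\beta=0$.
\end{theorem}

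\begin{proof}
Let $r=\dim S$ and $d=m+r-1$. Let $W$ be an isometry of $\R^{r-1}$ onto $S\cap v^\perp$. Given a CLWE sample $(x',b)$ with exponent $B+1$, draw $x''\sim\mathcal N(0,I_{r-1})$ and form
\[
x=(x',x''),\qquad y=\big(e^{W_+x''}e^{bv_+}o_+,\ e^{W_-x''}\big).
\]
This depends only on $b$ modulo one.

Under Eq.~\eqref{eq:clwe}, put $Vx=\sqrt m\langle u,x'\rangle v+Wx''$. For large $m$ this model lies in the stated class. Since $v_+$ commutes with $W_+x''$, we have $\dist(y,f_\theta(x))\le|\xi|\|v\|$. With probability tending to one, this is at most $d^{-B}$ on all of polynomially many samples.

In the null case, given $x$, the point $y_+$ is uniform on an isometric copy of a fixed nonconstant closed geodesic. Choose $\delta$ so that every ball of radius $2\delta$ carries at most half of this measure.

Run the learner, stopping it and its predictor at their time bounds. Accept if at least three quarters of $m$ fresh responses lie within $2\delta$ of their predictions. The test accepts with probability at least $0.9-o(1)$ under Eq.~\eqref{eq:clwe}, and $o(1)$ in the null case.
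\end{proof}

Fix $\beta<1/2$. Call a set $\mathcal U$ of subspaces \emph{tractable} if, for each $\delta>0$, there is $B$ for which the following models can be learned to accuracy $\delta$, at noise $\sigma=(dL)^{-B}$ and with cost polynomial in $d$ and $L$. They are the models with intercept $o$, range in $\mathcal U$, nonzero singular values in $[1/L,L]$, and $\|V_-\|\le\log L$.

\begin{corollary}\label{cor:dich}
Under Assumption~\ref{as:clwe}, a subspace has a tractable neighborhood in its Grassmannian if and only if it is not degenerate.
\end{corollary}

\begin{proof}
If $S$ is not degenerate, the form $\|w_-\|^2+\sum_e\|[e_+,w_+]\|^2$, with $e$ ranging over an orthonormal basis, is uniformly positive on subspaces near $S$. The models in question then have margin $cL^{-2}$. Theorem~\ref{thm:main} gives parameter error $L^C\sigma$. The true and estimated models together depend on at most $2n$ Gaussian coordinates, so Eq.~\eqref{eq:model} gives prediction error $L^{C'}\sigma$ with probability $0.9$.

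If $S$ is degenerate, let $\mathbb T\subset G$ be the torus obtained by closing $\{e^{tv_+}:t\in\R\}$. Conjugation by the geodesic symmetry at $o_+$ inverts $\mathbb T$, so its Lie algebra lies in $\fp_{o_+}$. Also $\Ad(\mathbb T)$ fixes $w_+$ for every $w\in S$. Generators $v'$ of closed one-parameter subgroups are dense in this Lie algebra. The subspaces $\R v'+(S\cap v^\perp)$ are periodic and tend to $S$ as $v'\to v$. Apply Theorem~\ref{thm:hard}.
\end{proof}

On the positively curved spaces of Example~\ref{ex:compact}, all geodesics are closed. There every one-dimensional range is hard, and every range of dimension at least two is tractable.

\subsection{The effect of noise}
\begin{proposition}\label{prop:noise}
\begin{itemize}
\item[(i)] Suppose Assumption~\ref{as:clwe} holds and $\beta>0$. On the unit sphere $\mathbb S^2$, models with margin $1$ and $L=2(d-2)^{16}$ cannot be learned to accuracy $0.1$ at noise $\sigma=L^{-1/4}$.
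\item[(ii)] On the hyperbolic plane with $1/4<\beta<1/2$, no estimator satisfies Eq.~\eqref{eq:error} with $e^{o(\mu)}$ in place of $e^{C\mu}$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $d=m+2$ and use CLWE with $B=10$. Draw $x''=\rho\omega\sim\mathcal N(0,I_2)$, with $\|\omega\|=1$, and let $h=\lceil m^{10}\omega_1^2\rceil$. Take $h$ fresh CLWE samples and put $x'=h^{-1/2}\sum_jx'_j$ and $b=\sum_jb_j$. Then $x=(x',x'')$ is standard Gaussian. Identify $T_o\mathbb S^2$ with $\R^2$ and set
\[
y=\Exp_o\big((m^{16}\rho+2\pi\sgn(\omega_1)b)\,\omega\big).
\]
In the null case, given $x$, this point is uniform on a great circle.

Under Eq.~\eqref{eq:clwe}, put $z=2\pi m^{11/2}\langle u,x'\rangle$ and $Vx=m^{16}x''+ze_1$. For large $m$, this model has margin $1$ and $\|V\|\le L$. Outside an event of probability $\beta/100$, we have $\rho,|\omega_1|\ge c$, $|\langle u,x'\rangle|\le C$ and $|\sum_j\xi_j|\le Cm^{-5}$. Then $Vx$ has direction $\omega+O(m^{-10})$ and length $m^{16}\rho+\omega_1z+O(m^{-5})$. Since $|\sqrt h-m^5|\omega_1||\le Cm^{-5}$, we also have
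\[
2\pi\sgn(\omega_1)b=\omega_1z+O(m^{-9/2})\pmod{2\pi}.
\]
Thus $\dist(y,f_\theta(x))\le Cm^{-9/2}\le\sigma$ for large $m$. By Markov's inequality, at most $\beta N$ samples are exceptional with probability at least $0.99$. The test in the proof of Theorem~\ref{thm:hard} now applies.

(ii) In the upper half-plane, take $d=1$ and the two models $x\mapsto(\pm1,e^{\lambda x})$. They belong to $\Theta$ with $L=\mu$ of order $\lambda$. Choose $c>0$ with $\Pr\{x<c\}<2\beta$. Let the responses follow the second model on half of the indices with $x_i<c$, and the first model elsewhere. With probability tending to one as $N\to\infty$, both models satisfy Assumption~\ref{as:data} with $\sigma=2e^{-c\lambda}$. Their intercepts are a fixed distance apart.
\end{proof}

\section{Conclusion and Future Work}
On a fixed symmetric space with Gaussian covariates, a geodesic regression with a curvature margin can be recovered in polynomial time from any fixed minority of gross errors, provided the other responses are sufficiently accurate. Beyond one half, it can be recovered within a list of optimal size. Under the CLWE assumption, the margin condition cannot be relaxed to a larger open set of slope subspaces.

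Several questions remain. One is to obtain exponents independent of the dimension of $\M$. Another is to treat designs with discrete covariates, such as sex or handedness in imaging studies. We have not classified individual degenerate subspaces that are not periodic, and our hardness results need nonzero noise.

\appendices

\section{Proof of Proposition~\ref{prop:decode}}
The subspace in the next lemma is constructed as in~\cite{DKKTZ}.

\begin{lemma}\label{lem:sub}
Fix $n$ and $\alpha,\eta>0$, and let $k$ be sufficiently large. Given a $k$-regular design, unit vectors $z_i\in\R^n$ and reals $b_i$, one can compute in polynomial time a subspace $E$ with $\dim E\le2k^3$ and the following property. For every $Z\in\R^{n\times d}$ with $\|Z\|\le1$, at most $\alpha N$ indices satisfy both
\[
|z_i^\top Zx_i-b_i|\le1/k\quad\text{and}\quad\|P_E^\perp Z^\top z_i\|\ge\eta.
\]
\end{lemma}

\begin{proof}
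Enumerate the monomials in $(z,\tanh b)$ as $\phi_1,\phi_2,\dots$. Each is bounded by $1$. For $j\le k$, let $h_j$ be the polynomial of degree at most $k$ with $\E[h_jP]=\E_N[\phi_jP]$ for all $P$ of degree at most $k$. Its Hermite coefficients are sample averages.

By regularity, $\|h_j\|_{L^2}^2=\E_N[\phi_jh_j]\le\sqrt2\|h_j\|_{L^2}$. The Hermite expansion then gives $\E\|\nabla h_j\|^2\le2k$. Thus $\sum_{j\le k}\E[\nabla h_j\nabla h_j^\top]$ has trace at most $2k^2$. Let $E$ be spanned by its eigenvectors with eigenvalue above $1/k$. Then $\dim E\le2k^3$, and
\begin{equation}\label{eq:infl}
\|\partial_uh_j\|_{L^2}\le k^{-1/2}\|u\|\qquad(u\perp E).
\end{equation}

Suppose there are counterexamples for arbitrarily large $k$, with $d$ and $N$ allowed to vary. In each, put
\[
Y=ZP_Ex,\qquad X=ZP_E^\perp x,\qquad\Sigma=ZP_E^\perp Z^\top,
\]
and consider the empirical law of $(z,\tanh b,Y,X)$. This law lives in a fixed dimension. By Eq.~\eqref{eq:regular}, each moment of $(Y,X)$ differs by $o(1)$ from that of a Gaussian vector with bounded covariance. Along a subsequence, $\Sigma$ converges and the laws converge weakly and in all moments. Write $(z,\chi,Y,X)$ for the limit, in which $(Y,X)$ is Gaussian.

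Fix $j$ and a polynomial $g(Y,X)$, and put $u_l=P_E^\perp Z^\top e_l$. Then $X_l=\langle u_l,x\rangle$, $\partial_{u_l}Y=0$ and $\partial_{u_l}X_r=\Sigma_{lr}$. For large $k$, the definition of $h_j$ and Gaussian integration by parts give
\[
\E_N\Big[\phi_j\Big(X_lg-\sum_r\Sigma_{lr}\partial_{X_r}g\Big)\Big]=\E[g\,\partial_{u_l}h_j].
\]
The right side tends to zero by Eq.~\eqref{eq:infl}. By induction on the degree in $X$, the limit has the same moments as if $X\sim\mathcal N(0,\Sigma)$ were independent of $(z,\chi,Y)$. Every coordinate is bounded or Gaussian, so moments determine the law, and this independence holds.

For each $\epsilon>0$, the closed event
\[
|\tanh(z^\top(Y+X))-\chi|\le\epsilon,\qquad z^\top\Sigma z\ge\eta^2/2,
\]
defined with the limiting $\Sigma$, has empirical probability at least $\alpha$ in all late counterexamples. It therefore has probability at least $\alpha$ in the limit, and this persists at $\epsilon=0$. But given $(z,\chi,Y)$ with $z^\top\Sigma z>0$, the variable $z^\top X$ has no atoms. So the probability at $\epsilon=0$ is zero, a contradiction.
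\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decode}]
Split each equation into its $n$ rows. This leaves the empirical law of $x$ unchanged. After replacing $\alpha$ by $\alpha/n$, it suffices to treat scalar equations with coefficient vectors $a_i\in\R^n$, $\|a_i\|\le1$. Call $i$ \emph{satisfied} if $|a_i^\top Wx_i-b_i|\le\tau$.

We use a branching form of the ellipsoid method. Set $\lambda=2^{-n-1}$ and $\eta=\lambda/4$, and take $k\ge1/\eta$ from Lemma~\ref{lem:sub}. A node is a pair $(U,T)$ with $T\in\R^{n\times n}$ invertible. The root is $(0,\sqrt{n+1}\,RI)$.

At a node, call $i$ \emph{active} if $\|T^\top a_i\|>k\tau$. Apply Lemma~\ref{lem:sub} to
\[
z_i=\frac{T^\top a_i}{\|T^\top a_i\|},\qquad\tilde b_i=\frac{b_i-a_i^\top Ux_i}{\|T^\top a_i\|},
\]
using arbitrary values at inactive indices. This gives a subspace $E$. For each $z$ in an $\eta$-net of the unit sphere of $\R^n$, and each $u$ in an $\eta$-net of the unit ball of $E$, create the child
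\[
U'=U+Tzu^\top,\qquad T'=2T\big(I-(1-\lambda)zz^\top\big).
\]
There are at most $C$ children, and $\det T'=\frac12\det T$. Output all matrices $U$ down to depth $n\log_2(\sqrt{n+1}R/\tau)$. This takes the stated time.

Fix $W$. Write $Z=T^{-1}(W-U)$, and call a node \emph{valid} if
\[
\|Z\|^2+\tau^2\|T^{-1}\|^2\le1.
\]
The root is valid. A valid node has $\det T\ge\tau^n$, so it lies within the explored depth.

Suppose a valid node has more than $\alpha N$ satisfied active indices. Each of them has $|z_i^\top Zx_i-\tilde b_i|\le1/k$. By Lemma~\ref{lem:sub}, one has $\|P_E^\perp Z^\top z_i\|<\eta$. Choose net points with $\|z-z_i\|\le\eta$ and $\|u-P_EZ^\top z_i\|\le\eta$. Then
\[
\|Z^\top z-u\|\le3\eta\le\lambda,\qquad\tau\|T^{-\top}z\|\le k^{-1}+\eta\le\lambda.
\]
Since $T'^{-1}=\frac12(I-zz^\top+\lambda^{-1}zz^\top)T^{-1}$, the validity expression of this child is at most
\[
\tfrac14\Big(1+\lambda^{-2}\big(\|Z^\top z-u\|^2+\tau^2\|T^{-\top}z\|^2\big)\Big)\le\tfrac34.
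\]
So the child is valid. A deepest valid node therefore has at most $\alpha N$ satisfied active indices. At its inactive indices, $\|a_i^\top(W-U)\|=\|a_i^\top TZ\|\le k\tau$.
\end{proof}

\section{Proof of Proposition~\ref{prop:search}}
Responses can be exponentially ill-conditioned. The next lemma shows that their logarithms still vary at a polynomial rate.

\begin{lemma}\label{lem:log}
\begin{itemize}
\item[(i)] For $Y\in\mathcal S_{++}(q)$, the map $g\mapsto\log(gYg^\top)$ extends holomorphically to complex $g$ with $\|g-I\|_\op<1/10$. There it is bounded by $C(1+\|\log Y\|)$.
\item[(ii)] If $g$ is real and $\|g\|_\op,\|g^{-1}\|_\op\le L$, then $X\mapsto\log(ge^Xg^\top)$ is $CL^3$-Lipschitz on symmetric matrices with $\|X\|\le C'L$, for any fixed $C'$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $Z=gYg^\top$ and $R=\|\log Y\|$. For $t\ge0$ we have $Z+tI=g(Y+tg^{-1}g^{-\top})g^\top$. The middle factor has Hermitian part at least $(e^{-R}+t/2)I$. Hence $\|(Z+tI)^{-1}\|\le C/(e^{-R}+t)$. In
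\[
\log Z=\int_0^\infty\big((1+t)^{-1}I-(Z+tI)^{-1}\big)\,dt,
\]
the integrand is holomorphic in $g$ and has norm at most $C/(e^{-R}+t)$. It equals $(1+t)^{-1}(Z-I)(Z+tI)^{-1}$, so its norm is also at most $Ce^R/t^2$. Splitting the integral at $e^R$ proves (i).

(ii) In an eigenbasis of $X$, write a variation as $\dot X=\dot X_1+[\Omega,X]$. Here $\dot X_1$ keeps the entries whose two eigenvalues differ by at most $1$, and $\Omega$ is skew-symmetric with $\|\Omega\|\le\|\dot X\|$.

The first part moves $e^X$ at Riemannian speed at most $2\|\dot X\|$, because an entry with eigenvalue gap $\delta$ is stretched by $\sinh(\delta/2)/(\delta/2)$. Congruence by $g$ is an isometry, and $\log$ is $1$-Lipschitz.

The second part moves $Y=ge^Xg^\top$ along $h_tYh_t^\top$, where $h_t=ge^{t\Omega}g^{-1}$ and $\|\dot h_0\|\le L^2\|\dot X\|$. By (i) and Cauchy's estimate, $\log Y$ moves at speed at most $C(1+\|\log Y\|)L^2\|\dot X\|\le CL^3\|\dot X\|$.
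\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:search}]
Write $p_+=e^Zo_+$ and $V_+=\Ad_{e^Z}V_0$, with $Z\in\fg$, $\|Z\|\le C$, and $V_0:E\to\fp_{o_+}$. The models of $\Theta$ with $\row V\subset E$ are then parametrized by $(Z,V_0,a,V_-)$. These are boundedly many real variables, subject to quadratic inequalities.

Cover the parameter set by $L^C$ cubes of side $c/L$. If $a_0$ belongs to the center of a cube, then $\Log_ay=\log(gYg^\top)$ with $g=e^{-a/2}e^{a_0/2}$ and $Y=e^{-a_0/2}ye^{-a_0/2}$. For small $c$, Lemma~\ref{lem:log}(i) shows that each $r_i$ is holomorphic on the concentric polydisc of radius $10c/L$. There it is bounded by $e^{CL(1+\|x_i\|)}$, and regularity gives $\|x_i\|\le\sqrt{2dN}$.

Let $\tau'=\tau/(4(s+n))$. On each cube, tensor Chebyshev interpolation approximates every coordinate of $r_i$ within $\tau'$ by a polynomial $\tilde r_{il}$ of degree at most $C(L\sqrt{dN}+\log(2/\tau))$. Apply Fact~\ref{f:BPR} to the polynomials defining the cube and the parameter set, together with
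\[
\tilde r_{il}-j\tau'\qquad(j\in\mathbb Z,\ |j|\tau'\le(J+1)\tau).
\]
Keep the sample points that satisfy the constraints. Every admissible $\theta$ has the same signs as a kept point $\theta'$. If $i\in I(\theta,J\tau)$, the coordinates of $r_i(\theta)$ and $r_i(\theta')$ then differ by at most $3\tau'$ each.
\end{proof}

\section{Proof of Proposition~\ref{prop:design}}
For $x\sim\mathcal N(0,I_d)$, we say that an inequality holds \emph{typically} if its failure probability can be made smaller than any fixed positive number by adjusting its constants, uniformly over the models involved. For example, $\|Wx\|\le C\|W\|$ typically.

\begin{lemma}\label{lem:small}
Fix $r\ge2$. Let $F:\R^d\to\R^r$ be smooth and depend only on the projection of $x$ to a subspace of dimension at most $r$. Suppose that, for each unit $\omega$, every coordinate of $F(t\omega)$ is a combination of at most $r$ functions $e^{\lambda t}$ with $|\lambda|\le\Lambda$ and $|\mathrm{Re}\,\lambda|\le\nu$, where $\Lambda\ge1$. Then typically
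\[
\|F(x)\|\ge c\Lambda^{-1}e^{-C\nu}\big(\|F(0)\|+\|DF(0)\|\big).
\]
\end{lemma}

\begin{proof}
We may assume the subspace is nonzero. Write the projection of $x$ as $\rho\omega$. The direction $\omega$ is uniform, and the independent radius $\rho$ has bounded density. Typically $\rho\le T$ for a constant $T\ge1$, and $\|DF(0)\omega\|\ge c\|DF(0)\|$.

Fix $\omega$, and let $g$ be a coordinate of $t\mapsto F(t\omega)$. The function $g(t/\Lambda)$ solves a monic linear differential equation of order $r$ with constant coefficients bounded by $2^r$. Compactness of the sets of coefficients and of unit initial data gives
\[
|g(0)|+|g'(0)|/\Lambda\le C\sup_{[0,T]}|g|.
\]
By Fact~\ref{f:TN}, the set of $t\in[0,T]$ with $|g(t)|<\epsilon e^{-T\nu}\sup_{[0,T]}|g|$ has measure at most $CT\epsilon^{1/(r-1)}$. Take $\epsilon$ small and integrate over $\omega$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:design}]
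For $\theta,\theta'\in\Theta$ put
\[
\Psi(x)=\big(e^{V_+x}p_+-e^{V'_+x}p'_+,\ V_-x-\Log_af_{\theta'}(x)_-\big).
\]

\emph{Step 1: population bounds.} We show that typically
\begin{align}
\|A(f_\theta(x))w\|&\ge c\sqrt\gamma L^{-1}\|w\|,\label{eq:P1}\\
\|\Psi(x)\|&\ge L^{-C}e^{-C\mu}\|\theta-\theta'\|,\label{eq:P2}\\
\|\Psi(x)\|&\ge c\sqrt\gamma L^{-2}\|VP_{\row V'}^\perp\|.\label{eq:P3}
\end{align}
In Eqs.~\eqref{eq:P1} and~\eqref{eq:P3}, $\theta$ has margin $\gamma$ and $w\in\ran V$ is fixed.

For Eq.~\eqref{eq:P1}, take $F(x)=(\Pi_{p_+}e^{-\ad(V_+x)}w_+,\,w_-)$. By Eq.~\eqref{eq:equiv}, its norm is the left side. Its exponents are imaginary and at most $CL$ in modulus. Since $[\fp_{p_+},\fp_{p_+}]\subset\fk_{p_+}$, the quantity $\|F(0)\|^2+\|DF(0)\|^2$ is the left side of Eq.~\eqref{eq:margin}. Lemma~\ref{lem:small} applies with $\nu=0$.

For Eq.~\eqref{eq:P2}, first let $F$ be the first component of $\Psi$. We have
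\begin{align*}
\Pi_{p_+}(V_+-V'_+)x&=(\Pi_{p'_+}-\Pi_{p_+})V'_+x,\\
\big((V_+-V'_+)x\big)p_+&=DF(0)x-(V'_+x)F(0),
\end{align*}
and $\|X\|\le C(\|\Pi_{p_+}X\|+\|Xp_+\|)$ on $\fg$. So $\|p_+-p'_+\|+\|V_+-V'_+\|\le CL(\|F(0)\|+\|DF(0)\|)$. Apply Lemma~\ref{lem:small} with $\nu=0$.

Next let $F=(f_\theta)_--(f_{\theta'})_-$. Then $F(0)=e^a-e^{a'}$, and the derivative of $(f_\theta)_-$ at zero is $x\mapsto e^{a/2}(V_-x)e^{a/2}$. The spectra of $e^a$ and $e^{a'}$ lie in $[1/L,L]$, so
\[
\|a-a'\|+\|V_--V'_-\|\le L^C(\|F(0)\|+\|DF(0)\|).
\]
Typically $X=V_-x$ and $X'=\Log_af_{\theta'}(x)_-$ have norm at most $C\mu+2\log L$. In that case
\[
\|F(x)\|=\|e^{a/2}(e^X-e^{X'})e^{a/2}\|\le L^Ce^{C\mu}\|\Psi(x)\|.
\]
Lemma~\ref{lem:small} with $\nu=\mu$ completes the proof of Eq.~\eqref{eq:P2}.

For Eq.~\eqref{eq:P3}, assume the right side is nonzero. Choose a unit $u\perp\row V'$ such that $w=Vu$ has norm at least $\|VP_{\row V'}^\perp\|/\sqrt n$. Put $y=f_{\theta'}(x)$, $t=\|\Psi(x)\|$, and
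\[
\Xi=A(y)Vx-(0,\Log_ay_-).
\]
We have $\|A(y)-A(f_\theta(x))\|_\op\le Ct$. By Eq.~\eqref{eq:linear}, typically $\|\Xi\|\le CLt$.

Condition on the component of $x$ orthogonal to $u$. This fixes $y$, and $\Xi$ becomes a constant vector plus $\langle u,x\rangle A(y)w$. So typically $\|\Xi\|\ge c\|A(y)w\|$. Together with Eq.~\eqref{eq:P1}, this gives
\[
CLt\ge(c\sqrt\gamma L^{-1}-Ct)\|w\|.
\]
Since $\|w\|\le L$, Eq.~\eqref{eq:P3} follows.

\emph{Step 2: uniformity over models.} There are at most $(d+1)^k$ orthonormal Hermite polynomials of degree at most $k$, and their fourth moments are bounded in terms of $k$. Apply Markov's inequality to the squared Frobenius error of their empirical Gram matrix. The design is $k$-regular except with probability $C(d+1)^{2k}/N$. In that case, at most $\alpha N/8$ covariates lie outside $\mathcal B=\{\|x\|^2\le16d/\alpha\}$.

Consider two families of functions $H_\iota$. The first consists of $\|A(f_\theta(x))w\|$, indexed by $\iota=(\theta,w)$ with $\theta$ of margin $\gamma$ and $w$ a unit vector of $\ran V$. The second consists of $\|\Psi(x)\|/D$, indexed by $\iota=(\theta,\upsilon,D)$, where $\theta'=\theta+D\upsilon$, $\|\upsilon\|=1$ and $D>0$.

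The formula for $\Psi$ is smooth on the ambient vector space of parameters and vanishes at $\theta'=\theta$. Hence
\[
\Psi(x)/D=\int_0^1\partial_{\theta'}\Psi(\theta,\theta+hD\upsilon,x)\,\upsilon\,dh.
\]
On the convex hull of $\Theta\times\Theta$, the first two parameter derivatives of $\Psi$ are bounded by $e^{CL(1+\|x\|)}$. So for $x\in\mathcal B$, both families are $e^{CL\sqrt d}$-Lipschitz in $\iota$, however small $D$ is. The indices lie in a ball of radius $CL$ in dimension at most $Cd$.

Step 1 supplies thresholds $t_\iota$ with $\Pr\{H_\iota<t_\iota\}\le\alpha/8$. In the second family we use the larger of the applicable bounds from Eqs.~\eqref{eq:P2} and~\eqref{eq:P3}. All thresholds are at least $t_0=(\gamma/L)^Ce^{-CL}$. Choose a net of indices that approximates each $H_\iota$ within $t_0/4$ on $\mathcal B$. The logarithm of its size is at most $(dL/\gamma)^C$.

Set the functions equal to $+\infty$ off $\mathcal B$. By the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Massart}, the empirical distribution function of a net function differs from the true one by more than $\alpha/8$ with probability at most $2e^{-N\alpha^2/32}$. By a union bound, no such deviation occurs, except with probability $(dL/\gamma)^C/N$.

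On $\mathcal B$, the inequality $H_\iota<t_\iota/2$ implies that the approximating net function is below $3t_\iota/4$, which in turn implies $H_\iota<t_\iota$. Thus, for every $\iota$, the original function satisfies $H_\iota(x_i)\ge t_\iota/2$ at all but $3\alpha N/8$ indices. For the first family this proves (i).

\emph{Step 3: common inliers.} For $t>1$, parts (ii) and (iii) follow from the bounds defining $\Theta$. They are also trivial if $\theta=\theta'$. Otherwise, Step 2 and Eq.~\eqref{eq:markov} give a common inlier $i$ at which $\|V'x_i\|\le CL$ and the applicable bounds of Eqs.~\eqref{eq:P2} and~\eqref{eq:P3} hold up to a factor $2$.

The first component of $\Psi(x_i)$ has norm at most $2t$. Let $\Phi(X)=\log(ge^Xg^\top)$ with $g=e^{-a/2}e^{a'/2}$, so that $\Log_a=\Phi\circ\Log_{a'}$. The second component equals
\[
(V_-x_i-\Log_ay_{i,-})+\big(\Phi(\Log_{a'}y_{i,-})-\Phi(V'_-x_i)\big).
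\]
By Lemma~\ref{lem:log}(ii), its norm is at most $CL^3t$. So $\|\Psi(x_i)\|\le CL^3t$. Comparison with Eqs.~\eqref{eq:P2} and~\eqref{eq:P3} proves (ii) and (iii).
\end{proof}

\end{document}
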